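# Mechanism Transfer without Identifying the Mechanism: Optimal Sample Sizes for Few-shot Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Mechanism transfer* is the assumption that all domains generate their data by passing latent variables through one common mechanism. Its original guarantee needs the mechanism to be smooth, invertible, and accurately estimated. We show that, for randomly drawn domains, none of these is needed: the mechanism can be an arbitrary unknown Markov kernel. From $K$ source domains with $N$ points each and $n\le N$ target points, we estimate the target risks of all hypotheses simultaneously, with error of order
$$\sqrt{B\Lambda/K}+\big(B\Lambda V/(KN)\big)^{1/4}+\sqrt{L/n}.$$
Here $\Lambda$, $L$, and $V$ are the logarithms of the numbers of latent states, latent distributions, and hypotheses, and $B$ measures how far the latent distributions are from overlapping. The target sample size therefore depends on neither the mechanism nor the hypothesis class. We prove that all three resulting sample size requirements are necessary up to absolute constants. The result covers hidden confounders, discrete labels, unknown interventions, and mechanisms that are only approximately shared.

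## 1 Introduction

Few-shot domain adaptation (DA) seeks a good predictor for a target domain whose own sample is too small to train one. Source domains can make up the shortage only under a *transfer assumption* (TA) that links them to the target.

Teshima, Sato, and Sugiyama (2020) proposed a causal TA. Each domain has its own distribution of independent latent components $S$, and all domains share the map $Z=f(S)$ that produces a labeled data point. Their method estimates $f$ by nonlinear independent component analysis (ICA), inverts it on the target sample, and recombines the components. Its excess risk bound contains the Sobolev error of the estimate of $f$, and they do not bound this error in terms of the source data. The approach requires invertibility, fully observed continuous variables, a common intervention state, and an identifiability condition. They name hidden confounders, differing interventions, and inexactly shared mechanisms as open directions.

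These restrictions all come from recovering $f$. This leaves a more basic question: *is a shared mechanism, by itself, enough for few-shot transfer, and how much data does it take?* Without restrictions, the mechanism cannot be recovered from any amount of data. There may also be exponentially many possible domains, so the target need not resemble any source or any mixture of sources.

We answer this question when the domains are drawn from a common unknown distribution. Transfer is possible under every mechanism, with a number of source domains that is logarithmic in the number of latent states for a given overlap.

**Our contributions.**

1. We give a method that synthesizes target data by reweighting source data, without estimating the mechanism (Section 3). We prove a finite-sample bound for the whole procedure (Theorem 1).
2. We prove matching lower bounds on the number of source domains, the total source sample size, and the target sample size (Theorem 2).
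3. We apply the bound to causal models (Section 4.3). For $D$ smooth independent components and any measurable mixing, the target sample enters at the one-dimensional nonparametric rate. For unknown interventions on a bounded number of variables in an unknown, partly hidden, strictly positive network, a number of domains linear in the number of variables suffices.

The results concern sample sizes. The method takes exponential time.

## 2 Problem Setup

**Notation.** We write $[m]=\{1,\dots,m\}$ and $Mt=\int t\,dM$. Total variation distance is $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$. For a Markov kernel $A$ and a distribution $Q$, the law of $Z\sim A(\cdot\mid S)$ with $S\sim Q$ is denoted by $AQ$.

**Basic setup: Few-shot domain adaptation.** Labeled data lie in a standard Borel space $\mathcal Z$. We have a countable hypothesis class $\mathcal G$ and a loss $\ell:\mathcal G\times\mathcal Z\to[0,1]$. We observe $n$ independent points from the target $P_0$, and $N\ge n$ independent points from each source $P_1,\dots,P_K$. The target risk is $R(g)=P_0\,\ell(g,\cdot)$.

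Define the set of *tests* and the associated seminorm by
$$\mathcal T=\{\pm\ell(g,\cdot):g\in\mathcal G\}\cup\{0\},\qquad \|M\|=\sup_{t\in\mathcal T}Mt .$$
Let $V$ be such that $\mathcal T$ has at most $e^V$ distinct restrictions to any $KN$ points. A finite class has $V=\log(2|\mathcal G|+1)$. For the 0–1 loss, $V$ can be taken of the order of the VC dimension times $\log(KN+1)$. Other classes can be replaced by finite nets. Learning to accuracy $\alpha$ from the target alone takes about $V/\alpha^2$ points in the worst case. We want $n$ to be independent of $V$.

**Key assumption.** The learner is given a finite latent space $\mathcal S$ and a finite family $\mathcal Q$ of distributions on it, each with at least two elements. Put
$$\Lambda=\log(|\mathcal S|+1),\qquad L=\log|\mathcal Q|.$$
Continuous latent models reduce to this case by discretization (Corollary 1).

**Assumption 1 (Shared mechanism).** Each domain $P_k$ comes with a distribution $Q_k$ on $\mathcal S$, and the pairs $(P_k,Q_k)$, $0\le k\le K$, are i.i.d. There are a fixed Markov kernel $A$ from $\mathcal S$ to $\mathcal Z$ and numbers $\Delta\ge0$, $B\ge1$ such that
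$$\mathbb E\Big[\mathrm{TV}(P_0,AQ_0)+\min_{q\in\mathcal Q}\mathrm{TV}(Q_0,q)\Big]\le\Delta,\qquad \mathbb E\sum_{s\in\mathcal S}\max_{0\le k\le K}Q_k(s)\le B. \tag{1}$$

The learner knows $B$. It does not know $A$, $\Delta$, the $Q_k$, or their law, and it never sees a latent value. When $\Delta=0$, the mechanism is shared exactly.

We call $B$ the *overlap constant*. The second inequality in (1) holds whenever $Q_k\le B\mu$ for some fixed distribution $\mu$. For example, suppose each domain changes at most $d$ components of a product distribution, each by a density ratio of at most $\kappa$. Then $B=\kappa^d$ works, whichever components are changed.

**Example: Structural equation models.** In an acyclic structural equation model, let $S$ collect the exogenous variables whose distributions vary across domains. Suppose the other exogenous variables are independent of $S$. Drawing them, solving the equations, and discarding the unobserved variables defines a kernel $A$. Thus Assumption 1 allows hidden confounders, non-invertible equations, discrete labels, and measurement noise. The ICA model is the case in which $A(\cdot\mid s)$ is a point mass at $f(s)$.

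## 3 Proposed Method: Rehearsed Reweighting

We use about half of the sources as a *pool* of points to be reweighted. On the others we rehearse the few-shot task, one domain per round. The target then takes the place of a rehearsal domain. Set
$$T=\lceil K/2\rceil,\qquad \varepsilon=\sqrt{\frac{B\Lambda}{T}}+\Big(\frac{B\Lambda V}{TN}\Big)^{1/4},\qquad \eta=\frac{\varepsilon}{B},\qquad J=\Big\lfloor \frac{B\Lambda}{\varepsilon^2}\Big\rfloor. \tag{2}$$
If $\varepsilon>1$, we return the empirical target distribution. Otherwise, let $Z_1,\dots,Z_m$, with $m=TN$, be the points of the last $T$ sources. Sources $1,\dots,T-1$ are the rehearsal domains. All choices below are made by fixed measurable rules.

### 3.1 Step 1: Turn guesses into reweightings of the pool

A *guess* is a tuple $(q_1,\dots,q_T,q'_1,\dots,q'_T)\in\mathcal Q^{2T}$. It assigns a latent distribution to each round and to each pool domain. Given a guess, put $\bar q=T^{-1}\sum_jq'_j$ and
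$$w_k(s)=\frac{q_k(s)}{\bar q(s)+2\eta\,q_k(s)}\in\Big[0,\frac1{2\eta}\Big],\tag{3}$$
with $0/0=0$. We add a dummy state $\varnothing$ with $w_k(\varnothing)=0$.

If the guess were right and the latent value $S_i$ of $Z_i$ were known, $w_k(S_i)$ would be an importance weight for domain $k$. Since $S_i$ is unknown, we keep a distribution $u_{k,i}$ on $\mathcal S\cup\{\varnothing\}$ for each pool point. Given tests $t_1,t_2,\ldots\in\mathcal T$, define
$$u_{k,i}(s)\propto\prod_{j<k}\big(1+\eta\,t_j(Z_i)\,w_j(s)\big),\qquad M_k=\frac1m\sum_{i=1}^m\langle u_{k,i},w_k\rangle\,\delta_{Z_i}.\tag{4}$$
The measure $M_k$ is the *proposal* for round $k$.

### 3.2 Step 2: Estimate the rehearsal domains jointly

We combine proposals by the following *selection rule*. It takes a finite set $\mathcal E$ of experts and a sample size $\nu$. In round $k$, each expert $e$ proposes a measure $M_k^e$ on the pool. Choose tests $t_{ee'}=-t_{e'e}$ in $\mathcal T$ with $(M_k^e-M_k^{e'})t_{ee'}=\|M_k^e-M_k^{e'}\|$. Let $\hat P_k$ be the empirical distribution of the first $\nu$ points of the current domain, and put
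$$H_k(e,e')=(M_k^e+M_k^{e'}-2\hat P_k)\,t_{ee'}.$$
Let $\pi_0$ be uniform on $\mathcal E$, and let the distribution $\pi_k$ solve
$$\pi_k(e)\propto\pi_{k-1}(e)\exp\Big(-\lambda\sum_{e'}\pi_k(e')H_k(e,e')\Big),\qquad\lambda=\sqrt{\frac{2\nu\log|\mathcal E|}{T}}.\tag{5}$$
A solution exists by Brouwer's fixed point theorem. The output of round $k$ is $\sum_e\pi_k(e)M_k^e$.

Step 2 runs this rule with $\nu=N$. An expert consists of a guess and a sequence $(t_1,\dots,t_T)$ with at most $J$ nonzero tests, and it proposes (4). Tests that agree on the pool are identified. Call this set of experts $\mathcal E_1$, and call the outputs $\tilde P_k$.

### 3.3 Step 3: Synthesize the target data

Step 3 runs the rule again, now with $\nu=n$. The experts are the guesses alone, so $\mathcal E_2=\mathcal Q^{2T}$. Each expert proposes (4) and picks its own tests: after round $k$, it takes $t_k$ with
$$(\tilde P_k-M_k)t_k=\|\tilde P_k-M_k\|.$$

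For each $k\in[T]$, run rounds $1,\dots,k-1$ of Steps 2 and 3 on sources $1,\dots,k-1$. Then play round $k$ of Step 3 with the target sample. Let $\check P$ be the average of these $T$ final outputs. It is a weighted data set. We put $\check R(g)=\check P\,\ell(g,\cdot)$ and return a minimizer $\check g$ of $\check R$.

## 4 Theoretical Insights

### 4.1 Excess risk bound: Arbitrary mechanisms

**Theorem 1 (Excess risk bound).** *Under Assumption 1,*
$$\mathbb E\sup_{g\in\mathcal G}|\check R(g)-R(g)|\le300\Bigg(\underbrace{\sqrt{\frac{B\Lambda}{K}}}_{\text{source domains}}+\underbrace{\Big(\frac{B\Lambda V}{KN}\Big)^{1/4}}_{\text{source points}}+\underbrace{\sqrt{\frac Ln}}_{\text{target points}}+\ \Delta\Bigg).$$
*Consequently, $\mathbb E[R(\check g)-\inf_gR(g)]$ is at most twice this bound.*

The expectation is over the domains and their samples. The proof is in Appendix A. For an absolute constant $C$, the excess risk is at most $\alpha+600\Delta$ once
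$$K\ge C\,\frac{B\Lambda}{\alpha^2},\qquad KN\ge C\,\frac{B\Lambda V}{\alpha^4},\qquad n\ge C\,\frac{L}{\alpha^2}.\tag{6}$$

The last requirement is the usual cost of choosing among the distributions $Aq$, $q\in\mathcal Q$, when $A$ is *known*. The whole cost of not knowing the mechanism falls on the sources. If there are enough sources, each can be as small as the target sample.

Two facts explain the bound. First, under the correct guess, about $B\Lambda/\alpha^2$ well-chosen tests make (4) accurate in most rounds. This holds even though $u_{k,i}$ may never locate $S_i$. Second, the correct guess has description length $2TL$, while the rounds supply $Tn$ points. Competing with it thus costs $\sqrt{L/n}$, even if the data never single it out.

### 4.2 Lower bounds: All three requirements are necessary

**Theorem 2 (Lower bounds).** *There is an absolute constant $c>0$ for which the following statements hold for binary classification with the 0–1 loss. The learner may be randomized and may return any classifier.*

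*(i) Let $D$ be an integer, and let $4\le B\le2^{D/4}$, $2^{-D/8}\le\alpha\le c$, and $V\ge2\log D$. There exist a product space $\mathcal S$ with $\Lambda\le D$, a family $\mathcal Q$ of at most $BD/\alpha^2$ product distributions, and a class $\mathcal G$ with $\log(2|\mathcal G|+1)\le V$ that have the following property. Suppose $n\le cV/\alpha^2$, and suppose a learner has expected excess risk at most $\alpha$ whenever Assumption 1 holds with this $B$ and $\Delta=0$. Then*
$$K\ge c\,\frac{BD}{\alpha^2}\qquad\text{and}\qquad KN\ge c\,\frac{BDV}{\alpha^4}.$$
*If $\alpha\ge D^{-1/2}$, then $\mathcal S$ can consist of at most $D$ bits, where each $q\in\mathcal Q$ fixes $\lfloor\log_2B\rfloor$ bits and leaves the rest uniform.*

*(ii) For every integer $v\ge1$ and every $0<\alpha\le c$, there is a problem with $|\mathcal S|=2v$, $|\mathcal Q|=|\mathcal G|=2^v$, $B=2$, $\Delta=0$, and a known mechanism, in which expected excess risk $\alpha$ requires $n\ge cL/\alpha^2$ for all $K$ and $N$.*

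The proof is in Appendix B. The condition on $n$ in (i) says that the target sample alone is insufficient. Under it, no amount of data per source can compensate for too few source domains. The bound on $KN$ shows that the fourth root in Theorem 1 is the true rate. Part (i) also holds for mechanisms under which $Z$ determines $S$ (Remark 1), so invertibility alone does not reduce these requirements.

### 4.3 Consequences for causal models

The first consequence concerns nonparametric independent components, with no condition on the mixing.

**Corollary 1 (Independent components).** *Let the domains be i.i.d. with $P_k=Aq_k$, where $A$ is any Markov kernel from $[0,1]^D$ to $\mathcal Z$ and each $q_k$ is a product density. Suppose that $\mathbb E\int\max_{0\le k\le K}q_k\le B$, and that the square roots of the marginal densities have Hölder norm of order $\beta>0$ at most $R_0$. For suitable $\mathcal S$ and $\mathcal Q$,*
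$$\mathbb E\sup_g|\check R(g)-R(g)|\le C_{\beta,R_0}\Bigg(\sqrt{\frac{BD\log(n+1)}{K}}+\Big(\frac{BDV\log(n+1)}{KN}\Big)^{1/4}+\sqrt D\,n^{-\frac{\beta}{2\beta+1}}\Bigg).$$

The exponent of $n$ is the classical one for estimating a single univariate density in total variation. The second consequence allows the intervention state to vary across domains.

**Corollary 2 (Unknown interventions).** *Consider an unknown causal Bayesian network on $D$ binary variables whose conditional probabilities lie in $[\gamma,1-\gamma]$, where $0<\gamma\le1/2$. Let $Z$ be the output of an unknown channel applied to these variables. Suppose the domains are generated by i.i.d. unobserved hard interventions, each on at most $d\ge1$ variables. Then Theorem 1 applies with*
$$\Delta=0,\qquad B=\gamma^{-d},\qquad\Lambda\le2D,\qquad L\le d\log(2D+1).$$

The channel may hide any of the variables, and the in-degrees are unrestricted. Given enough source points, $O(\gamma^{-d}D/\alpha^2)$ domains and $O(d\log(2D)/\alpha^2)$ target points suffice, although there are more than $\binom Dd$ possible interventions. By Theorem 2(i), this number of domains is optimal for $\gamma=1/2$, $2\le d\le D/4$, and $D^{-1/2}\le\alpha\le c$. Both corollaries are proved in Appendix C.

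## 5 Related Work and Discussion

### 5.1 Existing transfer assumptions

**(1) Closeness to the sources.** Discrepancy bounds (Ben-David et al., 2010) and multi-source methods with few target labels (Mansour et al., 2021) need the target to be close to a source or to a mixture of sources. Assumption 1 does not imply this. Let each domain fix a uniformly random $d$-subset $I$ of $D$ uniform signs to $+1$, so that $B=2^d$. The product of the signs in $I$ has mean one in domain $I$ and mean zero in all other domains. Until $K$ is of order $\binom Dd$, the target is therefore typically at total variation distance at least $1/2$ from every mixture of sources.

**(2) Shared representations.** Learning-to-learn bounds (Baxter, 2000; Maurer et al., 2016) also use i.i.d. tasks. They depend on the complexity of a given class of shared representations. Our shared object ranges over all Markov kernels.

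**(3) Latent shift and reweighting.** Alabdulmohsin et al. (2023) also let only a latent distribution shift, and they identify the target predictor through proxies and concepts. Kim et al. (2022) obtain guarantees for many targets at once under covariate shift, relative to a given class of propensity models on the observed space. We have neither proxies nor a class of observable density ratios, but we do use target labels.

### 5.2 Causality for transfer learning

The closest work is Teshima et al. (2020), from which we take the TA and the goal of synthesizing target data. It relies on the identifiability theorem of Hyvärinen et al. (2019). Later work reduces the number of environments needed for identification, for acyclic invertible models (Montagna and Locatello, 2026) and, with finite samples, for linear models (Lee et al., 2026).

Magliacane et al. (2018) treat differing interventions by finding an invariant conditional distribution. Guarantees with few target labels are known for linear structural models (Ha and Chen, 2025) and for linear regression with candidate invariant feature sets (Kostin et al., 2026). Jalaldoust and Bareinboim (2025) give such guarantees for targets composed of discrete modules that can be learned from the sources. Each of these results uses structure in the mechanism. To our knowledge, the sample sizes for an unrestricted mechanism had not been determined.

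### 5.3 Origins of the techniques

Update (4) is the Prod algorithm of Cesa-Bianchi et al. (2007). Running multiplicative weights separately at each observed point, in order to imitate a hidden variable, comes from the literature on leakage simulation (Jetchev and Pietrzak, 2014; Chen et al., 2018). The weights (3) are relative density ratios (Yamada et al., 2011).

The statistic $H_k$ belongs to the line of Yatracos (1985), and (5) is a fixed-point, sequential variant of the test-based posteriors of Baraud (2021). Experts that guess when and how a learner is corrected appear in Ben-David et al. (2009). Online-to-batch conversion across tasks appears in Alquier et al. (2017). Our additions are the use of these tools on unobserved latent distributions, the amortization of the guess over domains, and the lower bound construction.

### 5.4 Plausibility of the assumptions

**Random domains.** Our guarantee is an average over targets drawn in the same way as the sources. Teshima et al. allow a fixed target and have no overlap constant, so the two sets of assumptions are not nested.

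**Overlap.** A moderate $B$ permits mutually singular domains and reversed labels. However, if all components shift substantially and independently, $B$ can stay of order $K$ until $K$ is exponential in the number of components. Theorem 2 shows that the factor $B$ cannot be removed in general.

**Computation.** The method enumerates $|\mathcal Q|^{2T}$ guesses. We do not know whether an efficient method attains (6) for natural latent families.

## 6 Conclusion

A shared mechanism supports few-shot DA even when it can be neither inverted nor identified. For randomly drawn domains, the three requirements in (6) are sufficient, and each is necessary up to a constant. It remains open which restrictions on the mechanism allow efficient computation or a milder dependence on overlap.

## A Details and Proofs of Theorem 1

The standard inequalities used in the appendices can be found in Boucheron et al. (2013).

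### A.1 Notation

If $\varepsilon>1$, the bound is trivial. Assume $\varepsilon\le1$ and put $a=\varepsilon+\Delta$. Since $\Lambda\ge1$, definition (2) gives
$$\frac{\Lambda}{\eta T}\le\varepsilon,\qquad \eta T\ge1,\qquad\sqrt{\frac BT}\le\varepsilon,\qquad\frac{V}{\eta m}\le\varepsilon,\qquad\frac{VJ}{TN}\le\varepsilon^2.\tag{7}$$

**An auxiliary run.** Write $(P'_j,Q'_j)$, $j\in[T]$, for the pool domains. We analyze a run of Steps 2 and 3 on $T$ further i.i.d. domains $(P_k,Q_k)$, $k\in[T]$, with $N$ points each. Let $\check P_k$ be its Step 3 output in round $k$.

This output uses only the pool, the earlier rounds, and $n$ points from $P_k$. Hence $(\check P_k,P_k)$ has the same law as the pair formed by the method's $k$th final output and $P_0$. By convexity,
$$\mathbb E\sup_g|\check R(g)-R(g)|=\mathbb E\|\check P-P_0\|\le\frac1T\sum_k\mathbb E\|\check P_k-P_k\|.\tag{8}$$

**The correct guess.** From now on, $q_k$ and $q'_j$ are the elements of $\mathcal Q$ nearest to $Q_k$ and $Q'_j$, and $w_k$ is given by (3). Kernels contract total variation, so (1) implies
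$$\mathbb E\,\mathrm{TV}(Q_k,q_k)\le\Delta,\qquad\mathbb E\,\mathrm{TV}(P_k,Aq_k)\le\Delta.\tag{9}$$
The same holds for the pool domains.

**Latent labels.** Let $\omega_j\in[0,1]$ be the density of the common part $P'_j\wedge Aq'_j$ with respect to $Aq'_j$. We realize each point $Z_i$ of pool domain $j$ jointly with a label $S_i\in\mathcal S\cup\{\varnothing\}$, so that
$$\Pr(S_i=s,\ Z_i\in dz\mid\text{domains})=q'_j(s)\,\omega_j(z)\,A(dz\mid s),\qquad s\in\mathcal S.\tag{10}$$
The rest of $P'_j$, which has mass $\mathrm{TV}(P'_j,Aq'_j)$, receives the label $\varnothing$. Given the domains, these pairs are independent of one another and of the other samples. Define
$$M_k^*=\frac1m\sum_iw_k(S_i)\,\delta_{Z_i},\qquad\hat\theta_k=\frac\eta m\sum_iw_k(S_i)^2 .$$

### A.2 Proof of the theorem

The proof rests on three lemmas, which are proved in the following subsections.

**Lemma 1 (Selection).** *Fix distributions $P_1,\dots,P_T$. Suppose the proposals in round $k$ depend only on the past, and the sample of round $k$ consists of $\nu$ i.i.d. draws from $P_k$ independent of the past. For every fixed $e^*\in\mathcal E$,*
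$$\frac1T\sum_k\mathbb E\Big\|\sum_e\pi_k(e)M^e_k-P_k\Big\|\le\frac3T\sum_k\mathbb E\|M_k^{e^*}-P_k\|+\sqrt{\frac{2\log|\mathcal E|}{\nu T}}.$$

**Lemma 2 (Tracking).** *For the correct guess and every sequence of tests, the proposals (4) satisfy*
$$\sum_k(M_k^*-M_k)t_k\le\frac\Lambda\eta+\sum_{k:\,t_k\ne0}\hat\theta_k .$$

**Lemma 3 (Oracle weights).** *For every $k$, we have $\mathbb E\hat\theta_k\le a$ and $\mathbb E\|M_k^*-P_k\|\le6a$.*

*Proof of Theorem 1.* We first exhibit a good expert in $\mathcal E_1$. Take the correct guess and choose its tests recursively. If $\|M_k^*-M_k\|>\hat\theta_k+\varepsilon$, let $t_k$ attain this seminorm. Otherwise let $t_k=0$. Let $I$ be the set of rounds of the first kind. Lemma 2 gives
$$\varepsilon|I|\le\sum_{k\in I}\big(\|M_k^*-M_k\|-\hat\theta_k\big)\le\Lambda/\eta .$$
So $|I|\le J$, and this expert belongs to $\mathcal E_1$. Adding the rounds outside $I$ and using (7), we get
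$$\frac1T\sum_k\|M_k^*-M_k\|\le2\varepsilon+\frac1T\sum_k\hat\theta_k .$$
By Lemma 3, its proposals satisfy $T^{-1}\sum_k\mathbb E\|M_k-P_k\|\le9a$.

This expert is determined by the domains and the labeled pool, so Lemma 1 applies conditionally on them. We have
$$\log|\mathcal E_1|\le2TL+T\log2+VJ\le3TL+VJ.$$
Using (7) again,
$$\delta:=\frac1T\sum_k\mathbb E\|\tilde P_k-P_k\|\le27a+\sqrt{\frac{6L}N}+\sqrt2\,\varepsilon\le29a+3\sqrt{\frac LN}.\tag{11}$$

Next, let $M_k$ denote the proposals of the correct guess in $\mathcal E_2$. Its choice of tests gives
$$\|\tilde P_k-M_k\|\le\|\tilde P_k-M_k^*\|+(M_k^*-M_k)t_k .$$
By Lemmas 2 and 3, the average expectation of the right-hand side is at most $(\delta+6a)+(\varepsilon+a)$. Hence $T^{-1}\sum_k\mathbb E\|M_k-P_k\|\le2\delta+8a$.

Apply Lemma 1 with the same conditioning, now with $\nu=n$ and $\log|\mathcal E_2|=2TL$. Together with (8), (11), and $N\ge n$, this yields
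$$\mathbb E\|\check P-P_0\|\le6\delta+24a+2\sqrt{L/n}\le198(\varepsilon+\Delta)+20\sqrt{L/n}.$$
Since $T\ge K/2$, the first claim follows. The second follows from $R(\check g)-\inf_gR(g)\le2\|\check P-P_0\|$. ∎

### A.3 Proof of the selection bound

*Proof of Lemma 1.* Fix $k$ and extend $H_k$ bilinearly to distributions on $\mathcal E$. By (5), there is a number $c_k$ such that, for all $e$,
$$\log\frac{\pi_k(e)}{\pi_{k-1}(e)}=-\lambda H_k(e,\pi_k)+c_k .$$
The statistic $H_k$ is antisymmetric, so $H_k(\pi_k,\pi_k)=0$. Averaging over $e\sim\pi_k$ shows that $c_k=\mathrm{KL}(\pi_k\|\pi_{k-1})$. Taking $e=e^*$ then gives
$$\lambda H_k(\pi_k,e^*)=\log\frac{\pi_k(e^*)}{\pi_{k-1}(e^*)}-\mathrm{KL}(\pi_k\|\pi_{k-1}).\tag{12}$$

Put $d_k(e)=\|M_k^e-P_k\|$ and $\xi_k(e)=2(\hat P_k-P_k)t_{ee^*}$. Then
$$H_k(e,e^*)=\|M_k^e-M_k^{e^*}\|+2(M_k^{e^*}-P_k)t_{ee^*}-\xi_k(e)\ge d_k(e)-3d_k(e^*)-\xi_k(e).$$
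The entropy inequality gives $\lambda\pi_k\xi_k-\mathrm{KL}(\pi_k\|\pi_{k-1})\le\log\big(\pi_{k-1}\exp(\lambda\xi_k)\big)$. Combining these two inequalities with (12), we obtain
$$\lambda\,\pi_kd_k\le3\lambda\,d_k(e^*)+\log\frac{\pi_k(e^*)}{\pi_{k-1}(e^*)}+\log\big(\pi_{k-1}\exp(\lambda\xi_k)\big).$$

Both $\pi_{k-1}$ and the tests $t_{ee^*}$ are determined by the past, and each test takes values in an interval of length one. By Jensen's inequality and Hoeffding's lemma, the last term has expectation at most $\lambda^2/(2\nu)$. The middle terms telescope to at most $\log|\mathcal E|$. Sum over $k$, divide by $\lambda T$, and substitute the value of $\lambda$. Convexity of the seminorm completes the proof. ∎

### A.4 Proof of the tracking bound

*Proof of Lemma 2.* Fix $i$, and let $\Gamma_k$ be the normalizing sum of $u_{k,i}$ in (4). Then $\log\Gamma_1=\Lambda$ and
$$\log\frac{\Gamma_{k+1}}{\Gamma_k}=\log\big(1+\eta\,t_k(Z_i)\langle u_{k,i},w_k\rangle\big)\le\eta\,t_k(Z_i)\langle u_{k,i},w_k\rangle .$$
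Put $x_k=\eta\,t_k(Z_i)w_k(S_i)$. By (3), $|x_k|\le1/2$. Keeping only the state $S_i$ in $\Gamma_{T+1}$ gives
$$\log\Gamma_{T+1}\ge\sum_k\log(1+x_k)\ge\sum_k(x_k-x_k^2).$$
Therefore
$$\sum_kt_k(Z_i)\big(w_k(S_i)-\langle u_{k,i},w_k\rangle\big)\le\frac\Lambda\eta+\eta\sum_{k:\,t_k\neq0}w_k(S_i)^2 .$$
Averaging over $i$ proves the lemma. ∎

### A.5 Proof of the oracle weight bound

*Proof of Lemma 3.* We bound the second moment, the bias, and the sampling error in turn.

**Second moment.** Put $\theta_k=\eta\sum_sq_k(s)w_k(s)$. By (10) and the inequality $\bar qw_k\le q_k$, we have $\mathbb E\hat\theta_k\le\mathbb E\theta_k$.

Write $\theta_k=\sum_s\psi(q_k(s),\bar q(s))$, where $\psi(x,y)=\eta x^2/(y+2\eta x)$ and $\psi(0,0)=0$. This function is nonincreasing in $y$, and
$$\partial_x\psi=\frac12\Big(1-\frac{y^2}{(y+2\eta x)^2}\Big)\in\Big[0,\frac12\Big].$$
Let $r_0=\min(q_k,Q_k)$ and $r_j=\min(q'_j,Q'_j)$ for $j\in[T]$, pointwise on $\mathcal S$. These $T+1$ vectors are i.i.d. The two properties of $\psi$, together with $2\eta\ge1/T$, give
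$$\theta_k\le\eta T\sum_s\frac{r_0(s)^2}{\sum_{j=0}^Tr_j(s)}+\frac12\mathrm{TV}(q_k,Q_k).$$
By symmetry,
$$\mathbb E\frac{r_0(s)^2}{\sum_jr_j(s)}=\frac1{T+1}\,\mathbb E\frac{\sum_jr_j(s)^2}{\sum_jr_j(s)}\le\frac{\mathbb E\max_jr_j(s)}{T+1}.$$
Since $T\le K$, (1) and (9) imply
$$\mathbb E\hat\theta_k\le\mathbb E\theta_k\le\eta B+\Delta/2=\varepsilon+\Delta/2 .\tag{13}$$

**Bias.** Let $\bar M_k=\mathbb E[M_k^*\mid\text{domains}]$ and
$$\rho(s)=\bar q(s)-\frac1m\sum_i\Pr(S_i=s\mid\text{domains}),\qquad s\in\mathcal S.$$
The function $\rho$ depends only on the pool domains. By (9) and (10), we have $0\le\rho\le\bar q$ and $\mathbb E\sum_s\rho(s)\le\Delta$.

Equation (10) also shows that $\bar M_k\le Aq_k$ as measures. Thus $\|Aq_k-\bar M_k\|$ is at most the mass of this difference. Since $q_k-\bar qw_k=2\eta q_kw_k$, that mass equals
$$2\theta_k+\sum_s\rho(s)w_k(s).$$

Let $\mu=\mathbb Eq_k$. Domain $k$ is independent of the pool. Wherever $\bar q(s)>0$, we therefore have
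$$\rho(s)\,\mathbb E[w_k(s)\mid\text{pool domains}]\le\frac{\rho(s)\mu(s)}{\bar q(s)}\le\rho(s)+(\mu(s)-\bar q(s))_+ .$$
Elsewhere $\rho(s)=0$. With $\bar Q=T^{-1}\sum_jQ'_j$, it follows from (9) that
$$\mathbb E\sum_s\rho(s)w_k(s)\le\Delta+\mathbb E\,\mathrm{TV}(\mu,\bar q)\le3\Delta+\mathbb E\,\mathrm{TV}(\mathbb E\bar Q,\bar Q).$$
Symmetrization and the Cauchy–Schwarz inequality bound the last term by
$$\frac1T\,\mathbb E\sum_s\Big(\sum_jQ'_j(s)^2\Big)^{1/2}\le\frac1T\,\mathbb E\Big(T\sum_s\max_jQ'_j(s)\Big)^{1/2}\le\sqrt{\frac BT}\le\varepsilon .$$
With (13), this gives $\mathbb E\|Aq_k-\bar M_k\|\le3\varepsilon+4\Delta$.

**Sampling error.** The tests have at most $e^V$ restrictions to the pool. Symmetrization conditional on the domains, followed by the maximal inequality for finitely many Rademacher sums, gives
$$\mathbb E\|M_k^*-\bar M_k\|\le\frac2m\,\mathbb E\Big(2V\sum_iw_k(S_i)^2\Big)^{1/2}=2\,\mathbb E\sqrt{\frac{2V\hat\theta_k}{\eta m}}\le\mathbb E\hat\theta_k+\frac{2V}{\eta m}\le3\varepsilon+\frac\Delta2 .$$

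Finally, $\mathbb E\|P_k-Aq_k\|\le\Delta$ by (9). Adding the three distances gives $\mathbb E\|M_k^*-P_k\|\le6a$. ∎

## B Details and Proofs of Theorem 2

We place order $BD/\alpha^2$ unrelated classification problems inside one mechanism. The factors $B$, $\alpha^{-2}$, and $D$ come from three separate groups of latent variables.

### B.1 Encoding sign vectors

The factor $\alpha^{-2}$ uses the standard random embedding of $\ell_2$ into $\ell_1$, in the following form.

**Lemma 4.** *Let $h\ge1$ and $\tau=1/(4\sqrt h)$. There is a symmetric random vector $U\in\{\pm1\}^h$, taking at most $128h$ values, with the following property. For each $\sigma\in\{\pm1\}^h$, some function $F_\sigma$ with values in $[-1,1]$ satisfies*
$$\mathbb EF_\sigma(U)=0,\qquad\mathbb E[F_\sigma(U)\,U]=\tau\sigma .$$
*A uniform vector on $\{\pm1\}^h$ also has this property.*

*Proof.* For a uniform $U$ and a unit vector $x$, we have $\mathbb E\langle U,x\rangle^2=1$ and $\mathbb E\langle U,x\rangle^4\le3$. Hölder's inequality gives $\mathbb E|\langle U,x\rangle|\ge1/\sqrt3$.

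Draw $64h$ independent uniform vectors. Consider the largest amount, over unit vectors $x$, by which the empirical mean of $|\langle\cdot,x\rangle|$ falls below its expectation. By symmetrization and contraction, its expected value is at most $2\sqrt{h/(64h)}=1/4$. Fix a realization in which it is at most $1/4$, and let $U$ be uniform on these vectors and their negatives.

For either choice of $U$, we have $\mathbb E|\langle U,x\rangle|\ge\|x\|_2/4$ for all $x$. The left-hand side is the support function of the compact convex set $\{\mathbb E[F(U)U]:|F|\le1\}$. This set thus contains the ball of radius $1/4$, and in particular $\tau\sigma$. Replacing $F$ by its odd part preserves $\mathbb E[F(U)U]$ and makes its mean zero. ∎

### B.2 Proof of the theorem

*Proof of (i).* Take $c\le1/64$, which forces $D\ge48$. Set
$$h=\lfloor(64\alpha)^{-2}\rfloor,\qquad b=\lfloor\log_2B\rfloor-2,\qquad r=\lfloor D/4\rfloor,\qquad v=\lfloor V/2\rfloor .$$
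Then $\tau=1/(4\sqrt h)$ satisfies $16\alpha\le\tau\le\min(23\alpha,1/4)$, and $v\ge V/4$.

**Latent model.** Let $\mu$ be the law of $S=(O,U,W)$, whose three parts are independent. Here $O$ is uniform on $\{\pm1\}^b$, $U$ is given by Lemma 4, and $W$ is uniform on $\{\pm1\}^r$. Each part takes at most $2^{D/4}$ values, so $\Lambda\le D$.

For $(o,i,j)\in\{\pm1\}^b\times[h]\times[r]$, let $q_{o,i,j}$ be $\mu$ conditioned on
$$O=o,\qquad U_i=1,\qquad W_j=1 .$$
These distributions form $\mathcal Q$. They are product distributions, with $U$ regarded as one component, and $q_{o,i,j}\le2^{b+2}\mu\le B\mu$. The number of indices is $m_0=2^bhr$, and
$$2^{-19}BD/\alpha^2\le m_0\le BD/\alpha^2.$$
If $\alpha\ge D^{-1/2}$, then $h\le D/4$. In that case we may take $U$ uniform, which gives the stated binary version.

**Mechanism.** The mechanism is indexed by vectors $\sigma_{o,j,x}\in\{\pm1\}^h$, one for each $o$, $j$, and $x\in[v]$. Given $S$, draw a uniform $X_0\in[v]$ and an independent uniform sign $Y$. Then draw conditionally independent signs $\chi_1,\dots,\chi_r$, where $\chi_j$ has mean $F_{\sigma_{O,j,X_0}}(U)$. Output the label $Y$ and the input
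$$X=(X_0,\Phi),\qquad\Phi_j=Y\,W_j\,\chi_j .$$

Consider domain $(o,i,j)$, and let $\zeta(x)$ be the $i$th entry of $\sigma_{o,j,x}$. For $j'\ne j$, the uniform signs $W_{j'}$ make the $\Phi_{j'}$ jointly uniform and independent of $(X_0,\Phi_j,Y)$. The sign $\chi_j$ is independent of $Y$ given $X_0$, and
$$\mathbb E[\chi_j\mid X_0=x]=\mathbb E_\mu\big[(1+U_i)F_{\sigma_{o,j,x}}(U)\big]=\tau\zeta(x).$$
Hence $X$ is uniform and
$$\mathbb E[Y\mid X]=\tau\,\zeta(X_0)\,\Phi_j.\tag{14}$$
In particular, the laws of different domains depend on disjoint sets of sign parameters.

Let $\mathcal G$ consist of the classifiers $(x,\phi)\mapsto\zeta(x)\phi_j$, for $j\in[r]$ and $\zeta\in\{\pm1\}^v$. It contains the Bayes classifier of every domain, and $\log(2|\mathcal G|+1)\le\log D+v\log2\le V$.

**Testing argument.** Draw all sign parameters uniformly. Draw the indices of the $K+1$ domains uniformly and independently, and reveal them to the learner. For each value of the parameters, Assumption 1 holds with $\Delta=0$.

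By Markov's inequality, with probability at least $1/2$, at most $\lfloor2K/m_0\rfloor$ sources have the target's index. On this event, the number of observations whose law depends on the target's $\zeta$ is at most
$$n'=n+N\lfloor2K/m_0\rfloor .$$
By (14), flipping one sign $\zeta(x)$ changes the law of one such observation by Kullback–Leibler divergence
$$\frac\tau v\log\frac{1+\tau}{1-\tau}\le\frac{3\tau^2}v.$$

Suppose $n'\le v/(6\tau^2)$. Given all other signs, the two laws of the full data then have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. At every input, the learner therefore disagrees with the Bayes classifier with probability at least $1/4$. A disagreement costs $\tau$ in conditional risk. The expected excess risk, averaged over the parameters, is thus at least $\tau/8\ge2\alpha$. This contradicts the learner's guarantee.

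Hence $n'>v/(6\tau^2)$. For $c$ small enough, $n\le cV/\alpha^2\le v/(12\tau^2)$, so
$$N\lfloor2K/m_0\rfloor>\frac v{12\tau^2}.$$
This implies both $K\ge m_0/2$ and $KN\ge m_0v/(24\tau^2)$. These are the claimed bounds for a sufficiently small $c$. ∎

*Proof of (ii).* Let $\mathcal S=\mathcal Z=[v]\times\{\pm1\}$, let $A$ be the identity, and let $\mathcal G=\{\pm1\}^v$. With $\tau=8\alpha$, let $\mathcal Q$ consist of
$$q_\zeta(x,y)=\frac{1+\tau y\zeta(x)}{2v},\qquad\zeta\in\{\pm1\}^v.$$
Each of these is at most twice the uniform distribution. Draw the domains uniformly from $\mathcal Q$. The source data are then independent of the target's $\zeta$. The testing argument above gives expected excess risk at least $\tau/4=2\alpha$ unless $n>v/(6\tau^2)$. Since $L=v\log2$, the claim follows. ∎

**Remark 1 (Mechanisms that lose no information).** In (i), append to $X$ the image of $(S,\Xi)$ under a permutation of $\mathcal S\times[M]$, where $\Xi$ is independent and uniform on $[M]$. Now $Z$ determines $S$. Keep the same $\mathcal G$, and draw the permutation uniformly as part of the unknown mechanism.

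Fix $K$, $N$, and $n$, and let $M\to\infty$. With probability tending to one, the values of $\Xi$ at all training points and one test point are distinct. On that event, the appended values are uniformly random distinct symbols, independent of the domains, the sign parameters, and the rest of the data. The bound $2\alpha$ becomes $2\alpha-o(1)$, so the conclusion holds for large $M$.

## C Details and Proofs of the Corollaries

*Proof of Corollary 1.* Here $C$ denotes constants that depend only on $\beta$ and $R_0$. We use the Hellinger bound for product densities:
$$\mathrm{TV}\Big(\prod_jp_j,\prod_jp'_j\Big)\le\Big(\sum_j\big\|\sqrt{p_j}-\sqrt{p'_j}\big\|_2^2\Big)^{1/2}.\tag{15}$$

Put $\delta=n^{-\beta/(2\beta+1)}$, and divide $[0,1]$ into $1+\lceil\delta^{-1/\min(\beta,1)}\rceil$ equal intervals. Let $\mathcal S$ be the set of product cells, so $\Lambda\le CD\log(n+1)$. Let $Q_k$ be the law of the cell under $q_k$. Since $\max_kQ_k(s)\le\int_s\max_kq_k$, the overlap condition in (1) holds.

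Let $A'(\cdot\mid s)$ be the uniform average of $A$ over the cell $s$. Then $A'Q_k$ is the image under $A$ of the product of the marginal histograms of $q_k$. On each interval, a histogram value lies between the extreme values of its density. Their square roots therefore differ by at most $C\delta$. By (15), $\mathrm{TV}(P_k,A'Q_k)\le C\sqrt D\,\delta$.

A Hölder ball of order $\beta$ on $[0,1]$ has a $\delta$-net in supremum norm of log-cardinality at most $C\delta^{-1/\beta}$ (Kolmogorov and Tikhomirov, 1959). The admissible square roots of marginal densities thus contain a $2\delta$-net of no greater size. Let $\mathcal Q$ consist of the cell laws of products of the corresponding densities, adding one element if needed so that $|\mathcal Q|\ge2$. Then
$$L\le CD\delta^{-1/\beta}=CDn\delta^2,$$
and (15) gives $\min_{q\in\mathcal Q}\mathrm{TV}(Q_k,q)\le C\sqrt D\,\delta$. Apply Theorem 1 with the kernel $A'$ and $\Delta=C\sqrt D\,\delta$. ∎

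*Proof of Corollary 2.* Give each variable an independent switch $S_j\in\{0,1,*\}$ with probabilities $(\gamma,\gamma,1-2\gamma)$. Let $\mu$ be the joint law of the switches.

Generate the variables in topological order. If $S_j\in\{0,1\}$, set variable $j$ equal to $S_j$. Otherwise, set it to $1$ with probability $(p-\gamma)/(1-2\gamma)$, where $p$ is its original probability of being $1$ given its parents. When $\gamma=1/2$, this branch never occurs and may be defined arbitrarily. Applying the channel then defines a kernel $A$ on $\mathcal S=\{0,1,*\}^D$.

Under $\mu$, this construction reproduces the network. Conditioning $\mu$ on $S_I=x_I$ fixes the variables in $I$ and leaves all other conditional probabilities unchanged. It therefore produces exactly the hard intervention that sets those variables to $x_I$. Let $\mathcal Q$ consist of these conditioned laws for $|I|\le d$. Each is at most $\gamma^{-d}\mu$, and there are at most $(2D+1)^d$ of them. Finally, $\log(3^D+1)\le2D$. ∎
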